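\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\zq}{\mathbb Z/q\mathbb Z}
\newcommand{\code}{\mathcal C}
\newcommand{\red}{\overline{\mathcal C}}
\newcommand{\LD}{\mathrm d_{\mathsf L}}
\newcommand{\prob}{\mathbb P}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{Asymptotically optimal Lee-metric codes from MDS codes}
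\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a length $n\geq3$ and a rank $1\leq k<n$, and let $q=p^s$ tend to infinity. We prove that the coordinates of every linear MDS code over $\zq$ with these parameters can be multiplied by units so that its minimum Lee distance becomes $(\gamma_n-o(1))q^{1-k/n}$. Here $\gamma_n$ is given by the densest lattice packing of cross-polytopes, and no linear code of the same size does asymptotically better. More precisely, the lattices attached to the rescalings of one code become equidistributed in the space of all lattices. This holds for all free codes whose generalized Hamming weights satisfy $d_k=n$ and $d_r>rn/k$ for $r<k$. Over prime fields, this condition is also necessary for equidistribution. The proof uses measure rigidity and gives no rate of convergence.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

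The Lee metric \cite{Lee} weighs an error in a symbol of $\zq$ by its size. It was designed for phase modulation and has lately found uses in cryptography \cite{LeeNP}. As for any metric, two basic questions are how large the minimum distance of a linear code can be, and which codes reach the maximum.

In the Hamming metric, both questions have a complete answer when the alphabet is large compared with the length. The Singleton bound \cite{Singleton} is attained by the maximum distance separable (MDS) codes, and the Reed--Solomon codes are among them. In the rank metric, Gabidulin codes \cite{Gabidulin} play the same role.

For the Lee metric, Singleton-like bounds are due to Shiromoto \cite{Shiromoto} and to Alderson and Huntemann \cite{AH}. Byrne and Weger \cite{ByrneWeger} showed that very few codes attain them. Bariffi and Weger \cite{BW} then proposed generalized weights as a route to better bounds, and asked for a bound whose optimal codes are dense. Further bounds in terms of the rank appear in \cite{Alderson}.

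For MDS codes of fixed length $n$ and rank $k$, the bounds compared in \cite[Section 7]{BW} grow linearly with $q$. The classical relation between Lee-metric codes and packings of cross-polytopes \cite{GW,RS} gives, for large $q$, the smaller bound
\begin{equation}\label{eq:intro}
 \LD(\code)\leq\gamma_n\,q^{1-k/n},\qquad \gamma_n=(n!\,\Delta_n)^{1/n},
\end{equation}
where $\Delta_n$ is the lattice packing density of the cross-polytope. The constant cannot be improved, because the lattices attached to \emph{all} free codes of rank $k$ become equidistributed \cite{COU,GM}. This does not tell us whether any structured code comes close to \eqref{eq:intro}. For instance, the guarantee $2(n-k)$ of Roth and Siegel \cite{RothSiegel} for suitable Reed--Solomon codes does not grow with $q$.

In this paper we prove that, for fixed $n\geq3$ and $1\leq k<n$, and for $q=p^s\to\infty$, \emph{every} linear MDS code satisfies
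\[
 \max_u\LD(u\code)=(\gamma_n-o(1))\,q^{1-k/n}.
\]
Here $u\code$ is obtained by multiplying the coordinates of $\code$ by units $u_1,\dots,u_n$, which preserves all Hamming distances. In particular, generalized Reed--Solomon codes with suitable multipliers are optimal in the Hamming metric and asymptotically optimal in the Lee metric, whatever their evaluation points are.

This follows from our main result, Theorem \ref{thm:main}, which says that the lattices attached to the rescalings of a \emph{single} code become equidistributed. Thus the normalized Lee distance of a random rescaling has the same limit law as that of a random free code. The theorem applies to every free code whose generalized Hamming weights satisfy $d_k=n$ and $d_r>rn/k$ for $r<k$. Over prime fields, it applies to no others. A code has fewer than $q^{n-1}$ rescalings, while there are at least $q^{k(n-k)}$ free codes of rank $k$. For $2\leq k\leq n-2$ we therefore average over a polynomially small part of the family in \cite{COU}. For $k\in\{1,n-1\}$ and $p\to\infty$ the two families essentially agree, and the statement is known.

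The proof rests on the fact that the set of rescalings is invariant under multiplying a coordinate by a small prime. Invariance of this kind was used for rational points on horospheres in \cite{EMSS}. David and Shapira \cite{DS} studied related families of lattices, with an additional average over the real diagonal group, and \cite{EL23} classifies measures invariant under the rational diagonal group in the case of $\SL_2$. We follow the strategy of \cite{ELMV}, in which a counting estimate gives entropy and measure rigidity then identifies the limit. The rigidity theorems that we use are those of Einsiedler and Katok \cite{EK}, Einsiedler and Lindenstrauss \cite{EL18}, Ratner \cite{Ratner}, and Margulis and Tomanov \cite{MT,Tomanov}. The main new ingredient is a count of pairs formed by a short codeword and a short dual codeword. We control these pairs through the matrix-tree theorem.

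The paper is organized as follows. Section \ref{sec:prelim} collects the background on codes and lattices. In Section \ref{sec:ghw} we introduce the condition on generalized weights, state the main theorem and count short codewords. Section \ref{sec:pairs} counts pairs, and Section \ref{sec:inv} completes the proof. Section \ref{sec:opt} draws the consequences for the Lee metric. We compare the bounds in Section \ref{sec:comp} and close with open problems in Section \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\geq3$ and $1\leq k<n$ are fixed, $[n]=\{1,\dots,n\}$, and $q=p^s$ is a prime power. Limits are taken as $q\to\infty$, so that $p$, $s$ or both may grow. All terms $o(1)$ are uniform in the code. We put
\[
 V=q^{1-k/n},\qquad W=q^{k/n}.
\]
A \emph{cut} is a subset $I\subset[n]$ with $\emptyset\neq I\neq[n]$, and $I^c$ is its complement. We write $f\ll g$ for $f=O(g)$.

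\subsection{Ring-Linear Codes}
A linear code is a submodule $\code\subseteq(\zq)^n$. It is \emph{free of rank $k$} if it is isomorphic to $(\zq)^k$. After a permutation of the coordinates, such a code has a generator matrix $(\mathbb I_k\ \ A)$. Its reduction $\red\subseteq\F_p^n$ has dimension $k$, and
\begin{equation}\label{eq:free}
 \code\cap p^j(\zq)^n=p^j\code\qquad(0\leq j\leq s).
\end{equation}
The dual $\code^\perp$ is free of rank $n-k$, and its reduction is $\red^\perp$. We call $\code$ \emph{MDS} if it is free and has minimum Hamming distance $n-k+1$. For a free code, this is equivalent to $\red$ being MDS.

\begin{definition}
For a vector $u$ of $n$ units of $\zq$, the code
\[
 u\code=\{(u_1c_1,\dots,u_nc_n)\mid c\in\code\}
\]
is a \emph{rescaling} of $\code$. The symbols $\prob_u$ and $\mathbb E_u$ refer to a uniformly random choice of $u$.
\end{definition}

Note that $(u\code)^\perp=u^{-1}\code^\perp$.

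\begin{example}
Let $x_1,\dots,x_n\in\zq$ be distinct modulo $p$. The evaluations at these points of the polynomials of degree less than $k$ form an MDS code. Its rescalings are the generalized Reed--Solomon codes with these evaluation points.
\end{example}

\subsection{Lee Metric and Lattices}
The Lee weight of $c\in(\zq)^n$ is the smallest $\ell_1$-norm of an integer vector that reduces to $c$. The minimum Lee distance $\LD(\code)$ is the smallest Lee weight of a nonzero codeword. To a linear code of size $q^k$ we attach the lattices
\[
 \Lambda(\code)=\{v\in\Z^n\mid v\bmod q\in\code\},\qquad L(\code)=V^{-1}\Lambda(\code).
\]
The second has covolume one. The dual lattice of $\Lambda(\code)$ is $q^{-1}\Lambda(\code^\perp)$.

Let $X_n=\SL_n(\R)/\SL_n(\Z)$ be the space of lattices of covolume one, with its invariant probability measure $m_n$. For $L\in X_n$, let $\lambda(L)$ be the smallest $\ell_1$-norm of a nonzero vector of $L$. We define
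\[
 \gamma_n=\max_{L\in X_n}\lambda(L),\qquad F_n(t)=m_n\{L\mid\lambda(L)\leq t\}.
\]
The cross-polytopes of radius $\lambda(L)/2$ centered at the points of $L$ form a packing of density $\lambda(L)^n/n!$. Hence $\gamma_n^n=n!\,\Delta_n\leq n!$. Each level set of $\lambda$ lies in a countable union of hypersurfaces, so $F_n$ is continuous. Since $\lambda$ is continuous and $m_n$ has full support, $F_n(t)<1$ for every $t<\gamma_n$.

\subsection{A Singleton-like Bound}
The following bound is classical.

\begin{proposition}\label{prop:mink}
If $\code\subseteq(\zq)^n$ is linear of size $q^k>n!$, then
\[
 \LD(\code)=V\lambda(L(\code))\leq\gamma_nq^{1-k/n}.
\]
\end{proposition}

\begin{proof}
A shortest vector of $\Lambda(\code)$ has norm at most $\gamma_nV<q$. It therefore reduces to a nonzero codeword.
\end{proof}

\section{Generalized Hamming Weights}\label{sec:ghw}

Let $\code$ be free of rank $k$. Its $r$-th generalized Hamming weight $d_r$ is the smallest size of the support of an $r$-dimensional subcode of $\red$ \cite{Wei}. Up to the factor $\lfloor p/2\rfloor p^{s-1}$, these are the generalized join-Lee weights of \cite[Section 4]{BW}. For $I\subseteq[n]$, let $\red(I)$ be the subcode of words supported in $I$.

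\begin{definition}
A free code of rank $k$ is \emph{stable} if $d_k=n$ and $d_r>rn/k$ for all $1\leq r<k$.
\end{definition}

The name comes from the Harder--Narasimhan theory of codes \cite{Randriam}. Directly from the definition of $d_r$, stability is equivalent to
\begin{equation}\label{eq:stable}
 \dim\red(I)<\frac kn|I|\qquad\text{for every cut }I.
\end{equation}

\begin{lemma}\label{lem:stable}
MDS codes are stable. If $\code$ is stable, then so is $\code^\perp$, and $\red\neq\red(I)\oplus\red(I^c)$ for every cut $I$.
\end{lemma}

\begin{proof}
An MDS code has $d_r=n-k+r$, which exceeds $rn/k$ for $r<k$. The second claim follows from \eqref{eq:stable} and the identity $\dim\red^\perp(I)=|I|-k+\dim\red(I^c)$. For the third, add \eqref{eq:stable} for $I$ and $I^c$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $n\geq3$, $1\leq k<n$ and a bounded continuous function $f\colon X_n\to\R$. As $q\to\infty$ through prime powers,
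\[
 \mathbb E_u\,f\bigl(L(u\code)\bigr)=\int_{X_n}f\,dm_n+o(1),
\]
uniformly over all stable free codes $\code\subseteq(\zq)^n$ of rank $k$.
\end{theorem}

Over prime fields the hypothesis cannot be weakened.

\begin{proposition}\label{prop:nec}
There is a closed set of measure zero in $X_n$ that contains $L(u\code)$ for every prime $p$, every $k$-dimensional code $\code\subseteq\F_p^n$ that is not stable, and every $u$.
\end{proposition}

\begin{proof}
If \eqref{eq:stable} fails for $I$, then $L(u\code)\cap\R^I$ has covolume $p^{k|I|/n-\dim\code(I)}\leq1$ in $\R^I$. By Minkowski's theorem, $L(u\code)$ contains a nonzero vector of maximum norm at most one with a zero coordinate. The lattices with this property form a closed null set.
\end{proof}

\subsection{Short Codewords of a Rescaling}
The proof of Theorem \ref{thm:main} begins with an average over $u$, as in the classical proof that alternant codes meet the Gilbert--Varshamov bound \cite[Chapter 12]{MS}.

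\begin{definition}
Let $D\geq1$. A vector $v\in\Z^n$ is \emph{$D$-typical at scale $V$} if
\begin{enumerate}
 \item $|v_i|\geq V/D$ for all $i$,
 \item $\gcd(v_i,q)\leq D$ for all $i$,
 \item $\langle v,y\rangle\neq0$ for all $y\in\Z^n$ with $0<\|y\|_\infty\leq V^{1/(2n)}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
For all $R\geq1$ and $\eta>0$ there is $D$ such that the following holds for large $q$ and every stable $\code$ of rank $k$. With probability at least $1-\eta$, every nonzero $v\in\Lambda(u\code)$ with $\|v\|_\infty\leq RV$ is $D$-typical at scale $V$.
\end{lemma}

\begin{proof}
For $v\in\Z^n$, write $\gcd(v_i,q)=p^{e_i}$, and put $I_j=\{i\mid e_i\leq j\}$ for $0\leq j<s$. The vector $u^{-1}v\bmod q$ is uniform on a set of at least $2^{-n}\prod_ip^{s-e_i}$ elements. The codewords in this set belong to
\[
 \mathcal D=\{c\in\code\mid p^{e_i}\text{ divides }c_i\text{ for all }i\}.
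\]
Filter $\mathcal D$ by its intersections with $p^j(\zq)^n$. By \eqref{eq:free}, division by $p^j$ embeds the $j$-th quotient into $\red(I_j)$. Thus $|\mathcal D|\leq\prod_jp^{\dim\red(I_j)}$.

Fix the support $J\neq\emptyset$ of the integer vector $v$, the exponents $e_i$, and bounds $|v_i|\leq R_iV$. There are at most $\prod_{i\in J}2R_iVp^{-e_i}$ such vectors, and $e_i=s$ for $i\notin J$. The expected number of them in $\Lambda(u\code)$ is therefore at most
\begin{equation}\label{eq:first}
 2^n\prod_{i\in J}(2R_i)\prod_{j=0}^{s-1}p^{\dim\red(I_j)-k|J|/n}.
\end{equation}

If $J\neq[n]$, then $I_j\subseteq J$, and by \eqref{eq:stable} every exponent of $p$ in \eqref{eq:first} is at most $-1/n$. All such vectors together contribute $O(R^n(s+1)^nq^{-1/n})=o(1)$.

Let $J=[n]$ and $e=\max_ie_i$. For $j<e$ we have $I_j\neq[n]$, so $\dim\red(I_j)\leq k-1$. The last product in \eqref{eq:first} is then at most $p^{-e}$, and at most $(e+1)^n$ choices of exponents have maximum $e$. Taking one $R_i$ equal to $1/D$, we see that the vectors violating (1) contribute $O(R^{n-1}/D)$. Those violating (2) contribute
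\[
 \ll R^n\sum_{e:\,p^e>D}(e+1)^np^{-e}\ll R^nD^{-1/2}.
\]
Finally, $O(V^{1/2}(RV)^{n-1})$ vectors violate (3). If such a vector satisfies (2), it lies in $\Lambda(u\code)$ with probability at most $q^k(2D/q)^n=(2D)^nV^{-n}$. These vectors contribute $o(1)$. It remains to choose $D$ large.
\end{proof}

By Lemma \ref{lem:stable}, the same statement holds for $\Lambda(u^{-1}\code^\perp)$ at scale $W$.

\section{Pairs of Codewords and Dual Codewords}\label{sec:pairs}

Rescaling sends a pair $(c,c')\in\code\times\code^\perp$ to $(uc,u^{-1}c')$, and so preserves the products $c_ic_i'$. In this section we show that, for short pairs, partial sums of these products are well spread modulo integers prime to $p$. We put $\varepsilon=1/(4n^2)$.

\subsection{The Distribution of the Products}

\begin{lemma}\label{lem:product}
Let $\code$ be stable, let $(c,c')$ be uniform in $\code\times\code^\perp$, and let $\rho$ be the probability mass function of $(c_ic_i')_{i<n}\in(\zq)^{n-1}$. Then $\rho$ is a sum of nonnegative functions
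\[
 \rho=\rho_0+\sum_{m\geq1:\ p^{2m+1}\leq q^\varepsilon}\rho_m+\rho_\infty
\]
with the following properties.
\begin{enumerate}
 \item $\rho_0(z)\leq(2/q)^{n-1}$ for all $z$.
 \item $\rho_m(z)$ depends only on $z$ modulo $p^{2m+1}$.
 \item The total mass of $\rho_\infty$ is at most $n^2q^{-\varepsilon/(3n^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $n$ products sum to zero, so the statement is unaffected by a permutation of the coordinates. We may thus take a generator matrix $(\mathbb I_k\ \ A)$. Lift its entries $A_{ij}$, where $i\leq k<j$, to integers. The pair $(c,c')$ is freely parametrized by $x=(c_1,\dots,c_k,c'_{k+1},\dots,c'_n)$, and its products are
\[
 \Phi_i(x)=-x_i\sum_{j>k}A_{ij}x_j\quad(i\leq k),\qquad
 \Phi_j(x)=x_j\sum_{i\leq k}A_{ij}x_i\quad(j>k).
\]
So $\rho$ is the law of $\Phi(x)=(\Phi_1(x),\dots,\Phi_{n-1}(x))$ modulo $q$, for $x$ uniform in $\Z_p^n$.

\emph{The Jacobian.} Let $J=\det(\partial\Phi_i/\partial x_j)_{i,j<n}$. Up to the signs of its rows and columns, the matrix $(x_j\,\partial\Phi_i/\partial x_j)_{i,j\leq n}$ is the Laplacian of the complete bipartite graph with edge weights $A_{ij}x_ix_j$. The matrix-tree theorem gives
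\[
 x_1\cdots x_{n-1}\,J=\pm\sum_{T}\ \prod_{ij\in T}A_{ij}x_ix_j,
\]
where $T$ runs over the spanning trees. The edges with $p\nmid A_{ij}$ form a connected graph on $[n]$, because $\red$ does not decompose by Lemma \ref{lem:stable}. Substitute $x_i=y^{2^i}$. The edges then have the distinct degrees $2^i+2^j$, so this graph has a unique spanning tree of largest total degree. Its term cannot cancel modulo $p$. Hence $J$ is a nonzero polynomial modulo $p$.

Let $\rho_m$ be the part of $\rho$ coming from the points with $\ord_pJ(x)=m$, and let $\rho_\infty$ collect the parts that are not listed in the statement.

\emph{Periodicity.} The condition $\ord_pJ(x)=m$ depends only on $x$ modulo $p^{m+1}$. Fix such a point $x$, and let $H=(\partial\Phi_i/\partial x_j)_{i,j<n}$ at $x$. For $y\in\Z_p^{n-1}$,
\[
 \Phi\bigl(x+p^{m+1}(y,0)\bigr)=\Phi(x)+p^{m+1}H\bigl(y+p^{m+1}H^{-1}\Phi(y,0)\bigr).
\]
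The entries of $p^{m+1}H^{-1}$ lie in $p\Z_p$. The expression in the last parentheses is therefore an isometry of $\Z_p^{n-1}$, and it preserves the uniform measure. So, for uniform $y$, the left side is uniform on a coset of $p^{m+1}H\Z_p^{n-1}$. This group contains $p^{2m+1}\Z_p^{n-1}$. Averaging over $x$ proves (2), also for $m=0$.

\emph{The nonsingular part.} Given $z$ and $x_n$ modulo $p$, the $n-1$ equations $\Phi(x)=z$ have at most $2^{n-1}$ solutions over $\F_p$ with $J(x)\neq0$, by B\'ezout's theorem. Each residue class modulo $p$ thus has $\rho_0$-mass at most $(2/p)^{n-1}$. Since $\rho_0$ is constant on such a class, (1) follows.

\emph{The tail.} Let $\|g\|$ be the largest $p$-adic absolute value of a coefficient of a polynomial $g$. If $g\neq0$ has one variable and degree at most $n$, then
\[
 |g(x)|_p=\|g\|\prod_{\xi}|x-\xi|_p\qquad(x\in\Z_p),
\]
where $\xi$ runs over the roots with $|\xi|_p\leq1$. Hence, for $0<t<1$, the event $|g(x)|_p<t^n\|g\|$ has probability at most $nt$. Now $\|J\|=1$ and $\deg J<n$. Substitute the variables one at a time, and apply this estimate each time to a coefficient of largest norm. We find that $|J(x)|_p<t^{n^2}$ has probability at most $n^2t$. If $m\geq1$ and $p^{2m+1}>q^\varepsilon$, then $p^{-m}<q^{-\varepsilon/3}$. This proves (3).
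\end{proof}

\subsection{Counting Short Pairs}
Let $R,D\geq1$, let $M\geq1$ be prime to $p$, let $I$ be a cut and let $z_0\in\Z$. We denote by $\mathcal W$ the set of pairs $(v,w)\in\Z^n\times\Z^n$ such that $v$ and $w$ are $D$-typical at the scales $V$ and $W$, respectively, and
\[
 \|v\|_\infty\leq RV,\qquad\|w\|_\infty\leq RW,\qquad\langle v,w\rangle=q,\qquad
 \sum_{i\in I}v_iw_i\equiv z_0\pmod M.
\]
We write $z(v,w)=(v_iw_i)_{i<n}$. In the rest of this section, implied constants depend only on $n,R,D$, and $q$ is large in terms of $n,R,D,M$.

\begin{lemma}\label{lem:count}
Let $P\leq q^\varepsilon$ be a power of $p$, possibly $1$. The number of $(v,w)\in\mathcal W$ with $z(v,w)$ in a given class modulo $P$ is $O\bigl((q/P)^{n-1}M^{-1/2}\bigr)$.
\end{lemma}

\begin{proof}
By symmetry we may assume $V\leq W$. Put $Q=MP$. Since $V\geq q^{1/n}$, we have $Q\leq V^{1/(2n)}$ for large $q$.

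First fix the class of $(v,w)$ modulo $Q$. There are $O((V/Q)^n)$ choices of $v$. The greatest common divisor of the entries of $v$ divides $\langle v,w\rangle=q$, so it is at most $D$. The lattice $v^\perp\cap\Z^n$ therefore has covolume comparable to $V$. As $v$ is typical, its first minimum is at least $Q$. By Minkowski's second theorem, its last minimum is $O(V/Q^{n-2})$, which is $O(W/Q)$ because $n\geq3$. Hence a ball of radius $O(W/Q)$ contains $O((W/Q)^{n-1}/V)$ of its points. Two choices of $w$ differ by an element of $Q(v^\perp\cap\Z^n)$. So the class contains
\[
 \ll(V/Q)^n\,(W/Q)^{n-1}/V=q^{n-1}Q^{-(2n-1)}
\]
pairs.

Next we count the classes that can occur. Modulo $P$, all $n$ products $v_iw_i$ are prescribed, since their sum is $q$. As $\gcd(v_i,P)\leq D$, this leaves at most $(DP)^n$ classes. Modulo $M$, choose $i\in I$ and $j\notin I$, and fix the other $2n-4$ entries. Then $v_iw_i$ and $v_jw_j$ are prescribed. Each of these two congruences has at most $\sum_{x\bmod M}\gcd(x,M)\leq M\tau(M)$ solutions, where $\tau$ is the divisor function. This leaves at most $M^{2n-2}\tau(M)^2$ classes. Multiplying the three bounds and using $\tau(M)^2\ll M^{1/2}$ gives the claim.
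\end{proof}

\begin{proposition}\label{prop:pairs}
If $\code$ is stable, then
\[
 \prob_u\Bigl(\mathcal W\cap\bigl(\Lambda(u\code)\times\Lambda(u^{-1}\code^\perp)\bigr)\neq\emptyset\Bigr)\ll M^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $(v,w)\in\mathcal W$. The pair $(u^{-1}v,uw)\bmod q$ is uniform on a set of at least $(q/2D)^n$ pairs, all of which have the same products. Since $|\code\times\code^\perp|=q^n$, it lies in $\code\times\code^\perp$ with probability at most $(2D)^n\rho(z(v,w))$. We sum this over $\mathcal W$, using Lemma \ref{lem:product}.

By Lemma \ref{lem:count} with $P=1$, the function $\rho_0$ contributes $O(M^{-1/2})$. With $P=p^{2m+1}$, the function $\rho_m$ contributes
\[
 \ll M^{-1/2}(q/P)^{n-1}\sum_{z\bmod P}\rho_m(z)=M^{-1/2}\sum_{z\bmod q}\rho_m(z).
\]
The sum of these terms over $m$ is at most $M^{-1/2}$.

It remains to treat $\rho_\infty$. The integers $v_iw_i$ are nonzero and have absolute value at most $R^2q$. Given $z(v,w)$ modulo $q$, there are $O(1)$ possibilities for them. By the divisor bound, there are then at most $q^{o(1)}$ possibilities for $(v,w)$. So $\rho_\infty$ contributes at most $q^{o(1)-\varepsilon/(3n^2)}$, which is below $M^{-1/2}$ for large $q$.
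\end{proof}

\section{Invariance under Rescaling}\label{sec:inv}

We now prove Theorem \ref{thm:main}. It suffices to show that every sequence of stable codes with $q\to\infty$ has a subsequence along which the law of $L(u\code)$ tends to $m_n$. We may assume that $p$ is constant or tends to infinity. After discarding finitely many terms, we can fix a set $S$ of $2^n$ primes that contains none of the primes $p$.

\subsection{The Limit Measure}
Write $\Q_\infty=\R$ and put
\[
 G=\prod_{\sigma\in S\cup\{\infty\}}\SL_n(\Q_\sigma),\qquad
 \mathcal K=\prod_{\ell\in S}\SL_n(\Z_\ell),\qquad
 \Gamma=\SL_n(\Z[1/S]),
\]
where $\Z[1/S]=\Z[1/\ell:\ell\in S]$ and $\Gamma$ is embedded diagonally. Every point of $X=G/\Gamma$ has the form $(g,\kappa)\Gamma$ with $g\in\SL_n(\R)$ and $\kappa\in\mathcal K$. The pair $(g,\kappa)$ is unique up to $\SL_n(\Z)$. The map $\pi\colon X\to X_n$ given by $(g,\kappa)\Gamma\mapsto g\Z^n$ is proper, and it sends the Haar probability measure of $X$ to $m_n$.

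For a positive diagonal matrix $\delta=\diag(\delta_i)\in\Gamma$, let $a(\delta)\in G$ have real component $\delta$ and $\ell$-component $\diag(\ell^{\ord_\ell\delta_i})$. These elements form a group $\mathcal A\cong\Z^{(n-1)|S|}$.

Let $B$ be a matrix whose columns are a positively oriented basis of $\Lambda(u\code)$. Let $t$ be uniform among the diagonal matrices over $\prod_{\ell\in S}\Z_\ell$ with determinant $q^{k-n}$. We define $\mu_\code$ to be the law of
\[
 x(u,t)=(V^{-1}B,\,tB)\Gamma.
\]
This point does not depend on the choice of $B$, and $\pi(x(u,t))=L(u\code)$.

\begin{lemma}\label{lem:inv}
The measure $\mu_\code$ is $\mathcal A$-invariant.
\end{lemma}

\begin{proof}
The entries of $\delta$ are units modulo $q$. The columns of $B$ are a $\Z[1/S]$-basis of $\{v\in\Z[1/S]^n\mid v\bmod q\in u\code\}$. If $B'$ is the matrix attached to $\delta u\code$, then the columns of $\delta B$ and of $B'$ are bases of the same $\Z[1/S]$-module, and the two matrices have equal determinants. Hence $\delta B\in B'\Gamma$, that is, $\delta\,x(u,t)=x(\delta u,t)$. So $\mu_\code$ is invariant under the diagonally embedded $\delta$. It is also invariant under the diagonal matrices in $\mathcal K$, and $a(\delta)$ differs from $\delta$ by such a matrix.
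\end{proof}

By Lemma \ref{lem:typical} and Mahler's compactness criterion, the measures $\mu_\code$ are tight. Along a subsequence they converge to an $\mathcal A$-invariant probability measure $\mu$. We have to show that $\mu$ is the Haar measure.

For a cut $I$, let $\Pi_I$ be the diagonal matrix with ones on $I$ and zeros elsewhere. For $\kappa_\ell\in\SL_n(\Z_\ell)$, put
\[
 \zeta_I(\kappa_\ell)=(\kappa_\ell^{-1}\Pi_I\kappa_\ell)_{11}\in\Z_\ell.
\]

\begin{lemma}\label{lem:limit}
The measure $\mu$ has the following properties.
\begin{enumerate}
 \item For almost every $x$, no nonzero vector of $\pi(x)$ has a zero coordinate.
 \item Let $\mathcal O\subset\SL_n(\R)$ be open and relatively compact, and let $\eta>0$. There are a measure $\mu'\leq\mu$ of mass at least $1-\eta$ and a constant $c$ such that
 \[
  \mu'\{(g,\kappa)\Gamma\mid g\in\mathcal O,\ \kappa\in\mathcal K,\ \zeta_I(\kappa_\ell)\equiv z\bmod M\}\leq cM^{-1/2}
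 \]
 for all cuts $I$, all $\ell\in S$, all powers $M$ of $\ell$ and all $z\in\Z_\ell$.
 \item The points $(g,\kappa)\Gamma$ for which some $\zeta_I(\kappa_\ell)$ is algebraic over $\Q$ form a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The lattices containing a nonzero $v$ with $\|v\|_\infty<R$ and $\min_i|v_i|<1/D$ form an open set. With $D$ as in Lemma \ref{lem:typical}, it has limit measure at most $\eta$. Both $R$ and $\eta$ are arbitrary.

(2) Let $R\geq1$ bound the entries of $g$ and $g^{-1}$ for $g\in\mathcal O$. Apply Lemma \ref{lem:typical} to $\code$ and to $\code^\perp$, with $\eta/2$ and a common $D$. Let $\mu'_\code$ be the part of $\mu_\code$ coming from the $u$ for which both conclusions hold. Let $\mu'$ be a limit of these measures along a subsequence. Then $\mu'\leq\mu$, and by tightness its mass is at least $1-\eta$.

Suppose that such an $x(u,t)$ lies in the displayed set. Then we can choose $B$ with $V^{-1}B\in\mathcal O$ and $(B^{-1}\Pi_IB)_{11}\equiv z\pmod M$. Let $v$ be the first column of $B$, and let $w$ be the first row of $qB^{-1}$. We have $v\in\Lambda(u\code)$ and $w\in\Lambda(u^{-1}\code^\perp)$, with maximum norms at most $RV$ and $RW$. Moreover, $\langle v,w\rangle=q$ and $\sum_{i\in I}v_iw_i\equiv qz\pmod M$. By Proposition \ref{prop:pairs}, the set has $\mu'_\code$-measure at most $cM^{-1/2}$ for large $q$. As it is open, the bound passes to $\mu'$.

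(3) Letting $M\to\infty$ in (2), we see that each single value of $\zeta_I$ has $\mu'$-measure zero over $\mathcal O$. There are only countably many algebraic values. So the points in question with $g\in\mathcal O$ have $\mu$-measure at most $\eta$. Again, $\mathcal O$ and $\eta$ are arbitrary.
\end{proof}

\subsection{A Lower Bound on the Entropy}
Let $I$ be a cut, let $\ell\neq\ell'$ be primes in $S$, and let $r=\ell^\alpha/\ell'^\beta$ with integers $\alpha\geq1$ and $\beta\geq0$. We define $a_{I,r}=a(\delta)$, where $\delta_i=r^{n-|I|}$ for $i\in I$ and $\delta_i=r^{-|I|}$ for $i\notin I$.

\begin{lemma}\label{lem:entropy}
Almost every ergodic component of $\mu$ for $a=a_{I,r}$ has entropy at least $\frac n4\alpha\log\ell$.
\end{lemma}

\begin{proof}
Suppose not. Then there is $h<\frac n4\alpha\log\ell$ such that the set $Z$ of points whose component has entropy less than $h$ has measure $4\eta>0$. Choose a compact set $\Omega$ with $\mu(\Omega)>1-\eta$. Let $\mathcal N$ be a relatively compact open neighbourhood of the identity in $\SL_n(\R)$. We take it so small that $b\mapsto bx$ is injective on $\mathcal B_0=\mathcal N\times\mathcal K$ for every $x\in\Omega$. Put
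\[
 \mathcal B_N=\{b\in G\mid a^iba^{-i}\in\mathcal B_0\text{ for all }|i|\leq N\}.
\]
For $b\in\mathcal B_N$, the matrix $b_\ell$ commutes with $\Pi_I$ modulo $M=\ell^{n\alpha N}$. Hence $\zeta_I(b_\ell\kappa_\ell)\equiv\zeta_I(\kappa_\ell)\pmod M$. Lemma \ref{lem:limit}(2), with $\mathcal O$ depending only on $\Omega$ and $\mathcal N$, gives
\begin{equation}\label{eq:bowen}
 \mu'(\mathcal B_Nx)\leq c\,\ell^{-n\alpha N/2}\qquad(x\in\Omega,\ N\geq1).
\end{equation}

To compare this with entropy, we use a partition of the kind introduced by Ma\~n\'e \cite{Mane}. For $x\in\Omega$, let $T(x)$ be the larger of the first return times to $\Omega$ under $a$ and $a^{-1}$. By Kac's lemma, $T$ is integrable. The set $\mathcal B_j$ contains a ball of radius $e^{-O(j)}$. We can thus divide $\{T=j\}$ into $e^{O(j)}$ pieces such that $y\in\mathcal B_jx$ whenever $x$ and $y$ lie in the same piece. Together with $X\setminus\Omega$, these pieces form a partition $\mathcal P$ of $X$ up to a null set. It has finite entropy because $T$ is integrable.

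Let $x\in\Omega$ and $y$ lie in the same atom of $\bigvee_{|i|\leq N}a^i\mathcal P$. We claim that $y\in\mathcal B_Nx$. Write $y=bx$ with $b\in\mathcal B_{T(x)}$. Then $a^iba^{-i}\in\mathcal B_0$ up to and including the first return time $i_1$. If $i_1\leq N$, then $a^{i_1}y=b'a^{i_1}x$ with $b'\in\mathcal B_{T(a^{i_1}x)}$, and injectivity gives $b'=a^{i_1}ba^{-i_1}$. Repeating this argument in both directions proves the claim.

By the Shannon--McMillan theorem, for large $N$, all of $Z$ outside a set of measure $\eta$ lies in atoms of measure at least $e^{-2Nh}$. So a subset of $Z\cap\Omega$ of $\mu$-measure at least $2\eta$ is covered by at most $e^{2Nh}$ sets $\mathcal B_Nx$ with $x\in\Omega$. Its $\mu'$-measure is at least $\eta$. Now \eqref{eq:bowen} gives $\eta\leq c\,e^{2Nh}\ell^{-n\alpha N/2}$, which fails for large $N$.
\end{proof}

\subsection{Identification of the Limit}
Let $E_{ij}$ be the matrix units. For $i\neq j$, put $U_{ij}^\sigma=\{\mathbb I_n+xE_{ij}\mid x\in\Q_\sigma\}$. Conjugation by $a(\delta)$ expands this group by the factor $|\delta_i/\delta_j|_\sigma$. Since $|S|\geq2$, none of the functions $\log|\delta_i/\delta_j|_\sigma$ is a positive multiple of another. The groups $U_{ij}^\sigma$ are therefore the coarse Lyapunov subgroups of $\mathcal A$. In this setting, the two known results that we need read as follows.

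\begin{theorem}[\cite{EK,EL10,EL18}]\label{thm:EKL}
Let $\nu$ be an $\mathcal A$-invariant and ergodic probability measure on $X$. There are numbers $\theta_{ij}^\sigma\in[0,1]$ with the following properties.
\begin{enumerate}
 \item The entropy of $a(\delta)$ is $\sum_\sigma\sum_{i\neq j}\theta_{ij}^\sigma\max\{0,\log|\delta_i/\delta_j|_\sigma\}$.
 \item If $\ell\in S$, $\theta_{ij}^\ell>0$ and $\theta_{ji}^\ell=0$, then $\nu$ is $U_{ij}^\ell$-invariant.
 \item If $\ell\in S$, the indices $i,j,m$ are distinct, and $\theta_{ij}^\ell,\theta_{jm}^\ell>0$, then $\nu$ is $U_{im}^\ell$-invariant.
\end{enumerate}
\end{theorem}

The numbers $\theta_{ij}^\sigma$ are the normalized entropy contributions of the groups $U^\sigma_{ij}$. Part (1) is \cite[(2.7)]{EL18}. Part (2) follows from \cite[Theorem 1.1]{EL18}, since $\Q_\ell$ has no proper unbounded closed subgroup. Part (3) is the high entropy theorem \cite[Section 8]{EK}; see also \cite[Section 9]{EL10}.

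\begin{theorem}[\cite{Ratner,MT}, in the form of \cite{Tomanov}]\label{thm:ratner}
Every $U_{ij}^\ell$-invariant and ergodic probability measure on $X$ is the homogeneous measure on an orbit $gH\Gamma/\Gamma$ with $g^{-1}U_{ij}^\ell g\subseteq H$. Here $H$ has finite index in $\prod_\sigma\mathbf H(\Q_\sigma)$ for an algebraic subgroup $\mathbf H\subseteq\SL_n$ defined over $\Q$.
\end{theorem}

If $\mathbf H=\SL_n$, this is the Haar measure, because $G$ has no proper subgroup of finite index.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Almost every $\mathcal A$-ergodic component $\nu$ of $\mu$ satisfies (1) and (3) of Lemma \ref{lem:limit}. Entropy is the average of the entropies of the ergodic components. So, by Lemma \ref{lem:entropy}, almost every $\nu$ also gives each of the countably many elements $a_{I,r}$ entropy at least $\frac n4\alpha\log\ell$. We fix such a $\nu$ and show that it is the Haar measure.

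\emph{Step 1: invariance under a unipotent group.} Say that a prime $\ell\in S$ \emph{misses} the cut $I$ if $\theta_{ij}^\ell=\theta_{ji}^\ell=0$ for all $i\in I$ and $j\notin I$. Suppose that two primes $\ell\neq\ell'$ miss $I$. For each $\alpha$, choose $\beta$ such that $1\leq r=\ell^\alpha/\ell'^\beta<\ell'$. In Theorem \ref{thm:EKL}(1), only the real place contributes to the entropy of $a_{I,r}$. This entropy is thus at most $n^3\log\ell'$, which contradicts the lower bound for large $\alpha$.

So each cut is missed by at most one prime. There are fewer than $|S|$ cuts, and hence some $\ell\in S$ misses none. Consider the directed graph on $[n]$ with an edge $i\to j$ whenever $\theta_{ij}^\ell>0$. Its underlying undirected graph is connected. If some edge has no reverse, Theorem \ref{thm:EKL}(2) applies. Otherwise, since $n\geq3$, there is a directed path through three distinct vertices, and Theorem \ref{thm:EKL}(3) applies. In both cases, $\nu$ is invariant under some $U=U_{ij}^\ell$.

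\emph{Step 2: the exceptional set.} For $g=(g_\sigma)\in G$, put
\[
 \mathcal Y(g)=\{Y\in M_n(\Q)\mid(g_\ell Yg_\ell^{-1})_{ji}=0\}.
\]
This is a proper subspace of $M_n(\Q)$ that contains the scalars. We have $\mathcal Y(ag\omega)=\omega^{-1}\mathcal Y(g)\omega$ for $a\in\mathcal A$ and $\omega\in\Gamma$. Let
\[
 \mathcal E=\{g\Gamma\mid\dim\mathcal Y(g)\geq2\}.
\]
Consider an orbit in Theorem \ref{thm:ratner} with $\mathbf H\neq\SL_n$. Each of its points has a representative $g$ with $g_\ell^{-1}E_{ij}g_\ell\in\operatorname{Lie}(\mathbf H)\otimes\Q_\ell$. Then $\mathcal Y(g)$ contains the orthogonal complement of $\operatorname{Lie}(\mathbf H)$ for the trace form, which has dimension at least two. So the orbit lies in $\mathcal E$. By the ergodic decomposition for $U$, it suffices to prove that $\nu(\mathcal E)=0$.

\emph{Step 3: the exceptional set is null.} For each $\sigma$, the subspace
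\[
 \mathcal F_\sigma(g\Gamma)=g_\sigma\bigl(\mathcal Y(g)\otimes\Q_\sigma\bigr)g_\sigma^{-1}\subseteq M_n(\Q_\sigma)
\]
is a well-defined measurable function on $X$, and $\mathcal F_\sigma(ax)=a_\sigma\mathcal F_\sigma(x)a_\sigma^{-1}$. Conjugation by $a_\sigma$ is diagonalizable on the exterior powers of $M_n(\Q_\sigma)$. Its eigenvalues are positive reals if $\sigma=\infty$, and powers of $\sigma$ otherwise. Distinct eigenvalues thus have distinct absolute values, and every orbit of $a_\sigma$ in a Grassmannian converges to a fixed point. By Poincar\'e recurrence, for $\nu$-almost every $x$, each $\mathcal F_\sigma(x)$ is fixed by all $a_\sigma$. These matrices are Zariski dense in the diagonal torus of $\SL_n$. Hence $\mathcal F_\sigma(x)$ is stable under taking commutators with diagonal matrices.

Let $x=g\Gamma\in\mathcal E$ be such a point, with $g\in\SL_n(\R)\times\mathcal K$, and put
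\[
 \mathfrak n=\{N\in M_n(\Q)\mid[N,\mathcal Y(g)]\subseteq\mathcal Y(g)\}.
\]
The space $\mathcal Y(g)$ lies strictly between the scalars and $M_n(\Q)$, so it is not a Lie ideal. Therefore $\mathfrak n$ is a proper Lie subalgebra. For each $\sigma$, the Lie algebra $g_\sigma(\mathfrak n\otimes\Q_\sigma)g_\sigma^{-1}$ contains all diagonal matrices. It is thus spanned by matrix units. A nonzero product of two matrix units is either diagonal or equal to their commutator. It follows that $\mathfrak n$ is a proper associative subalgebra of $M_n(\Q)$ containing the identity. By the Jacobson density theorem, one of two cases occurs.

In the first case, $\mathfrak n$ preserves a subspace $0\neq E\neq\Q^n$. Then $g_\infty(E\otimes\R)$ is invariant under all diagonal matrices, so it is a proper coordinate subspace. The lattice $\pi(x)$ then contains a nonzero vector with a zero coordinate. By Lemma \ref{lem:limit}(1), such points form a null set.In the second case, a nonscalar matrix $Z\in M_n(\Q)$ commutes with $\mathfrak n$. Then $g_\ell Zg_\ell^{-1}$ is diagonal. Let $I$ be the set of positions of one of its eigenvalues. This is a cut, and $g_\ell^{-1}\Pi_Ig_\ell$ is a spectral projection of the rational matrix $Z$. So $\zeta_I(g_\ell)$ is algebraic. By Lemma \ref{lem:limit}(3), such points also form a null set.

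Hence $\nu(\mathcal E)=0$, and $\nu$ is the Haar measure. The same then holds for $\mu$, and applying $\pi$ finishes the proof.
\end{proof}

\section{Optimal Codes in the Lee Metric}\label{sec:opt}

We now return to the minimum Lee distance.

\begin{theorem}\label{thm:lee}
Fix $n\geq3$ and $1\leq k<n$, and let $q\to\infty$ through prime powers. Uniformly over all stable free codes $\code\subseteq(\zq)^n$ of rank $k$, and uniformly in $t$,
\[
 \prob_u\bigl(\LD(u\code)\leq t\,q^{1-k/n}\bigr)=F_n(t)+o(1).
\]
Moreover,
\[
 \max_u\LD(u\code)=(\gamma_n-o(1))\,q^{1-k/n}.
\]
In particular, both statements hold for all linear MDS codes of this length and rank.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:mink}, $\LD(u\code)/V=\lambda(L(u\code))$ for large $q$. By Theorem \ref{thm:main}, this converges in distribution to the law with distribution function $F_n$. The convergence is uniform in $t$ because $F_n$ is continuous. For $t<\gamma_n$ we have $F_n(t)<1$, so a positive proportion of the rescalings has Lee distance greater than $tV$. Proposition \ref{prop:mink} gives the matching upper bound.
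\end{proof}

The proof shows that good multipliers are not rare. For fixed $t<\gamma_n$ and large $q$, the expected number of random choices of $u$ needed to exceed $tq^{1-k/n}$ is bounded independently of $q$ and of the stable code.

\begin{example}
Theorem \ref{thm:main} is not tied to the $\ell_1$-norm. Since $m_n$ has full support, every lattice in $X_n$ is a limit of lattices $L(u\code)$ along any sequence of MDS codes with $q\to\infty$. For example, fix $1\leq k\leq23$ and the evaluation points $1,\dots,24$. As $p\to\infty$, there are generalized Reed--Solomon codes over $\F_p$ with these data whose lattices converge to the Leech lattice.
\end{example}

\subsection{Codes that are not Stable}
Over a prime field, Theorem \ref{thm:lee} also determines the best rescaling of many other codes. We only need the generalized weights to single out one densest subcode.

\begin{corollary}\label{cor:unstable}
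Let $\code\subseteq\F_p^n$ have dimension $k$. Suppose that $r/d_r$ is maximal for exactly one $r\in\{1,\dots,k\}$, and that $m=d_r\geq3$. Then, as $p\to\infty$,
\[
 \max_u\LD(u\code)=(\gamma_m-o(1))\,p^{1-r/m}.
\]
\end{corollary}

\begin{proof}
Put $\varrho=r/m$. We have $\varrho<1$, since otherwise $d_1=1$ would give a second maximum. For every nonempty $J$ we have $\dim\code(J)\leq\varrho|J|$, and equality forces $|J|=m$. Equality holds for the support $I$ of a subcode attaining $d_r$. If it also holds for $J$, then
\[
 \dim\code(I\cup J)\geq\dim\code(I)+\dim\code(J)-\dim\code(I\cap J)\geq\varrho|I\cup J|,
\]
so $J=I$. Thus $\code(I)$ is a stable code of length $m$ and dimension $r$.

Let $J\neq I$ be nonempty. There are $O(p^{(1-\varrho)|J|})$ vectors with support $J$ and Lee weight at most $\gamma_mp^{1-\varrho}$. Each lies in $u\code$ with probability $O(p^{\dim\code(J)-|J|})$. The expected number of them in $u\code$ is $O(p^{-1/m})$. By Proposition \ref{prop:mink}, we always have $\LD(u\code)\leq\LD(u\code(I))\leq\gamma_mp^{1-\varrho}$ for large $p$. The first inequality is therefore an equality with probability $1-o(1)$. Now apply Theorem \ref{thm:lee} to $\code(I)$.
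\end{proof}

\subsection{Density of Optimal Codes}
Call an upper bound $B(\code)$ on $\LD(\code)$ \emph{invariant} if $B(u\code)=B(\code)$ for all $u$. This covers all bounds that depend only on the subtype, the support subtype, the generalized Hamming weights, and the $p$-adic valuations of the entries of a systematic generator matrix.

\begin{corollary}\label{cor:density}
Let $B$ be an invariant bound. Under the assumptions of Theorem \ref{thm:lee},
\[
 B(\code)\geq(\gamma_n-o(1))\,q^{1-k/n}
 \qquad\text{and}\qquad
 \prob_u\bigl(\LD(u\code)=B(\code)\bigr)=o(1).
\]
\end{corollary}

\begin{proof}
The first claim holds because $B(\code)\geq\max_u\LD(u\code)$. The second follows from the uniform convergence to the continuous function $F_n$.
\end{proof}

So no invariant bound improves the leading term of Proposition \ref{prop:mink} along any sequence of stable codes, and its optimal codes are sparse among the rescalings of each stable code. As $p\to\infty$, almost all free codes of rank $k$ are MDS. For invariant bounds and free codes, the density question of \cite{BW} thus has a negative answer in this regime.

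\section{Comparison of the Bounds}\label{sec:comp}

Table \ref{tab} lists the bounds for an MDS code with $1<k<n$, and their values for $n=6$, $k=3$ and $p=5$. In the last row we evaluate the bound using $\gamma_6\leq720^{1/6}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|r|r|}
\hline
Bound & Formula & $q=5^3$ & $q=5^6$\\
\hline
Shiromoto \cite{Shiromoto} & $\lfloor q/2\rfloor(n-k+1)$ & 248 & 31248\\
Join-support \cite{BW} & $\lfloor p/2\rfloor p^{s-1}(n-k+1)$ & 200 & 25000\\
Filtration \cite{BW} & $1+\lfloor q/2\rfloor(n-k)$ & 187 & 23437\\
Alderson--Huntemann \cite{AH} & $\lfloor q/2\rfloor(n-k)$ & 186 & 23436\\
Proposition \ref{prop:mink} & $\gamma_nq^{1-k/n}$ & 33 & 374\\
\hline
\end{tabular}
\medskip
\caption{Upper bounds on the minimum Lee distance of an MDS code.}\label{tab}
\end{table}

The first four bounds exceed the last by a factor of order $q^{k/n}$. By Theorem \ref{thm:lee}, the last formula is asymptotically attained among the rescalings of every MDS code. The theorem does not require the value of $\gamma_n$, which is unknown in general.

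\section{Conclusions and Future Work}\label{sec:concl}

For fixed length $n\geq3$ and rank $1\leq k<n$, and for $q=p^s\to\infty$, we have shown that the rescalings of any stable free code are distributed in the space of lattices like random codes. Consequently, every MDS code has a rescaling with asymptotically the largest possible Lee distance. Over prime fields, the generalized Hamming weights decide exactly when the rescalings become equidistributed.

Several questions remain. Our proof gives no rate of convergence, and so it says nothing quantitative when $n$ grows with $q$. It does not provide a formula for good multipliers. Finally, we have not determined the limits for codes that are not free, for free codes with $s>1$ that are not stable, or for the ties excluded in Corollary \ref{cor:unstable}.

\end{document}
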